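# Extremes of Information Combining for Classical–Quantum Channels: Symmetric Qubit Channels and Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mrs. Gerber's lemma states that, among classical binary channels of given symmetric capacities, binary symmetric channels pass the most information through a check node. Hirche and Reeb conjectured that, for classical–quantum (CQ) channels, the maximum is attained by two binary symmetric channels or by two pure-state channels. We prove this conjecture when one channel is arbitrary and the other is a heralded mixture of symmetric qubit channels. The bound is attained for every pair of Holevo informations. The case of two arbitrary binary channels remains open. Over $\mathbb F_q$ with a random multiplier we allow both channels to be arbitrary, and we show that erasure channels are extremal up to a normalized error $O(\log\log q/\log q)$. It follows that, for all sufficiently large $q$, polar codes with $2\times2$ kernels come within $\epsilon$ of the symmetric Holevo information of every CQ channel at blocklength $O((\log q/\epsilon)^{3.81})$. Inputs are uniform and outputs are finite dimensional throughout. No bound depends on the output dimension.

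## I. Introduction

The analysis of polar and LDPC codes depends on how information splits between a check node and a bit node. For classical binary channels, the least uneven split is given by Mrs. Gerber's lemma [1], [2]. Polar codes [3] also achieve the symmetric Holevo information of CQ channels [4], [5], but the corresponding extremal problem is much less understood.

For pure-state channels (PSCs), belief propagation with quantum messages (BPQM) [6] describes both node operations exactly. Mandal and Pfister [7] extended this description to symmetric $q$-ary PSCs by tracking the eigen list of the Gram matrix. Their recursion has since been applied to the pure-loss bosonic channel [8]. For mixed outputs, paired-measurement BPQM [9] passes heralded qubit messages, but no exact recursion of this kind is known in general. One therefore wants bounds that depend only on the Holevo informations of the two channels.

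Hirche and Reeb [10] observed that PSCs violate the classical lemma. They proved a weaker inequality using recovery maps, and they conjectured the sharp one. In their conjecture, binary symmetric channels (BSCs) are extremal when the two Holevo informations add up to at least one bit, and PSCs are extremal otherwise. Rényi versions were studied in [11]. We know of no published proof of the conjecture for a class in which both channels have mixed, noncommuting outputs.

In this paper, we prove the conjecture whenever one channel is a heralded mixture of symmetric qubit channels (Theorem 4). This class contains the classical symmetric channels, the binary PSCs, and the messages of paired-measurement BPQM. The other channel is unrestricted. Our main tool is a function of one real variable, called a *profile*, which takes the place of the eigen list. Its integral is the Holevo information, and the check node acts on it pointwise. We show that an arbitrary channel can be replaced by a profile, and then solve the extremal problem for profiles. The replacement follows the perturbation strategy of Stam [19], with the anticommuting sums of Hudson's central limit theorem [20] in place of Gaussian noise.

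We then consider two arbitrary CQ channels over $\mathbb F_q$, combined using the random multiplier of [12]. We prove a bound that is asymptotically attained by erasure channels as $q\to\infty$ (Theorem 13). For large $q$, this gives polar codes with scaling exponent at most $3.81$ on every CQ channel (Corollary 17).

For comparison, the classical $q$-ary bound in [13] has an exponent that grows with $q$. The bound in [15] for classical binary symmetric-output channels is $4.63$, and the exponent of the erasure channel is about $3.63$ [14]. Alphabet extension was studied for erasure channels in [16]. Larger kernels approach exponent $2$ on classical channels [17], [18]. Our field size threshold is very large, and we do not claim an efficient decoder for mixed outputs.

## II. Background

### A. Notation

Logarithms are natural and Hilbert spaces are finite dimensional. The Pauli matrices are $X,Y,Z$, the identity is $\mathbb I$, and $\langle A,B\rangle=\operatorname{Tr}A^\dagger B$. With $h_2$ the binary entropy function, let
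$$\phi(x)=\ln2-h_2\Big(\frac{1-x}2\Big)=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)},\qquad x\in[0,1].$$
Let $\nu$ be the measure $dk/(2k^2)$ on $(0,1)$. Expanding the logarithm gives
$$\int-\ln(1-k^2x^2)\,d\nu=\phi(x).\tag{1}$$

### B. Preliminaries

**Definition 1.** A CQ channel $W$ assigns a density matrix $W(j)$ to each input $j$. Its Holevo information for a uniform input is denoted by $I(W)$. We write the two outputs of a binary channel as $\sigma\pm\delta$, so that $\operatorname{Tr}\sigma=1$ and $\operatorname{Tr}\delta=0$.

**Definition 2.** For binary CQ channels, check node and bit node combining are given by
$$[W_1\boxplus W_2](l)=\tfrac12\sum_{j\in\mathbb F_2}W_1(j)\otimes W_2(j+l),\qquad [W_1\circledast W_2](l)=W_1(l)\otimes W_2(l).$$

**Definition 3.** For $x\ge0$ and $x^2+z^2\le1$, the *symmetric qubit channel* $V=(x,z)$ has outputs $\frac12(\mathbb I\pm xX+zZ)$. A *heralded mixture* of such channels has outputs $\sum_y\pi_yV_y(j)\otimes|y\rangle\langle y|$, where $\pi$ is a distribution on a finite set.

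Any two qubit states with equal spectra have this form in a suitable basis. The channel $(x,0)$ is a BSC with Holevo information $\phi(x)$, and $(1,0)$ is the perfect channel. If $x^2+z^2=1$, we get a PSC with overlap $F=|z|$ and Holevo information $\ln2-\phi(F)$.

If the two outputs of $W_2$ are exchanged by a unitary, the chain rule gives
$$I(W_1\boxplus W_2)+I(W_1\circledast W_2)=I(W_1)+I(W_2).\tag{2}$$

### C. The Hirche–Reeb Conjecture

For $I_1,I_2\in[0,\ln 2]$, define $x_i$ and $F_i$ by $\phi(x_i)=I_i$ and $\phi(F_i)=\ln2-I_i$. Let
$$\Gamma(I_1,I_2)=\begin{cases}\phi(x_1x_2),&I_1+I_2\ge\ln2,\\ I_1+I_2-\ln2+\phi(F_1F_2),&I_1+I_2\le\ln2.\end{cases}$$
This function is continuous. The first line is the check node information of two BSCs. The second is that of two PSCs, by (2) and because overlaps multiply at a bit node. The conjecture in [10] states that $I(W_1\boxplus W_2)\le\Gamma(I(W_1),I(W_2))$ for all binary CQ channels.

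## III. Information Combining with Symmetric Qubit Channels

**Theorem 4.** *Let $W_1$ be any binary CQ channel and let $W_2$ be a heralded mixture of symmetric qubit channels. With $I_i=I(W_i)$,*
$$I(W_1\boxplus W_2)\le\Gamma(I_1,I_2),\qquad I(W_1\circledast W_2)\ge I_1+I_2-\Gamma(I_1,I_2).$$
*For every $(I_1,I_2)$, equality is attained by two BSCs or by two PSCs.*

### A. Profiles

Let $u(k)=-\ln(1-k^2)$, so that $\int u\,d\nu=\ln2$. For a function $\ell$ on $(0,1)$, set
$$d_\ell=\frac{1-e^{-\ell}}{k^2},\qquad a_\ell=\frac{e^\ell-1}{e^u-1}.$$

**Definition 5.** A *profile* is a $C^1$ function $\ell$ with $0\le\ell\le u$ such that $d_\ell$ is nondecreasing and $a_\ell$ is nonincreasing. For two profiles, let $\ell_1\boxplus\ell_2=-\ln(1-k^2d_{\ell_1}d_{\ell_2})$.

**Lemma 6.** *The set of profiles is closed under averaging the functions $\ell$, under averaging the functions $d_\ell$, and under $\ell\mapsto u-\ell$. For $V=(x,z)$, let*
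$$g_V(k)=\frac{x^2}{1-k^2z^2},\qquad \ell_V=-\ln(1-k^2g_V).$$
*Then $\ell_V$ is a profile and $\int\ell_V\,d\nu=I(V)$.*

*Proof.* Let a prime denote the derivative with respect to $u$. The two monotonicity conditions are equivalent to $a_\ell\le\ell'\le d_\ell$. This is a convex constraint on $\ell$, since $a_\ell$ is convex and $d_\ell$ is concave in $\ell$. They are also equivalent to $0\le d_\ell'\le d_\ell(1-d_\ell)$, which is a convex constraint on $d_\ell$. Closure under $\ell\mapsto u-\ell$ follows from $a_{u-\ell}=1-d_\ell$.

The function $g_V$ satisfies $0\le g_V'\le g_V(1-g_V)$ because $x^2+z^2\le1$. By (1), $\int\ell_V\,d\nu=\phi(\sqrt{x^2+z^2})-\phi(|z|)=I(V)$. ∎

A BSC has constant $d_\ell$ and a PSC has constant $a_\ell$. The next lemma shows that these two extreme shapes solve the extremal problem for profiles.

**Lemma 7.** *Any two profiles satisfy $\int\ell_1\boxplus\ell_2\,d\nu\le\Gamma\big(\int\ell_1\,d\nu,\int\ell_2\,d\nu\big)$.*

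The proof is in Appendix A.

### B. Replacing a CQ Channel by a Profile

For positive definite $A,B$ and $k\in[-1,1]$, define
$$M^k_{A,B}(T)=\tfrac{1+k}2AT+\tfrac{1-k}2TB,$$
$$\|E\|^2_{A,B}=\langle E,(M^k_{A,B})^{-1}E\rangle=\max_T\big\{2\operatorname{Re}\langle E,T\rangle-\langle T,M^k_{A,B}T\rangle\big\}.\tag{3}$$
The norm is a function of $k$. We write $\operatorname{avg}$ for the uniform average over $k\in[-1,1]$. The following properties are standard, see [21].

**Lemma 8.**

1. *Applying a quantum channel to $E,A,B$ does not increase $\|E\|_{A,B}$.*
2. $\operatorname{avg}\,(M^k_{A,B})^{-1}(AT-TB)=(\ln A)T-T\ln B$.
3. *For Hermitian $E$, the second derivative of $\operatorname{Tr}A\ln A$ in the direction $E$ is $\operatorname{avg}\|E\|_{A,A}^2$. If $-cA\le E\le cA$, it is at most $c^2\operatorname{Tr}A$.*

*Proof.* Part 1 follows from (3) and the Schwarz inequality for the adjoint channel. Part 2 and the derivative formula follow, in eigenbases of $A$ and $B$, from
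$$\operatorname{avg}\big(\tfrac{1+k}2a+\tfrac{1-k}2b\big)^{-1}=\frac{\ln a-\ln b}{a-b}.$$
Convexity of the inverse gives $\|E\|^2_{A,A}\le\operatorname{Tr}EA^{-1}E\le c^2\operatorname{Tr}A$. ∎

For $t\in(0,1)$, call a binary channel $W$ *$t$-regular* if $\sigma>0$ and $-t\sigma\le\delta\le t\sigma$. Fix such a channel. Let $V=(x,z)$ with $|z|<1$ have outputs $\sigma'\pm\delta'$. The outputs of $W\boxplus V$ are
$$\omega_\pm=\sigma\otimes\sigma'\pm\delta\otimes\delta'>0 .$$
They are exchanged by $\mathbb I\otimes Z$, so
$$I(W\boxplus V)=\operatorname{Tr}\omega_+\ln\omega_+-\operatorname{Tr}(\sigma\otimes\sigma')\ln(\sigma\otimes\sigma').\tag{4}$$
Write $\|\cdot\|$ for $\|\cdot\|_{\omega_+,\omega_-}$ and define
$$e_1=\delta\otimes\sigma',\quad e_2=\sigma\otimes\delta',\quad d_{W,V}=\min_{\beta\in\mathbb C}\|e_1+\beta e_2\|^2,\quad g_W=\|\delta\|^2_{\sigma,\sigma}.$$
Let $\hat d_W$ denote $d_{W,V}$ when $V$ is the perfect channel. For a symmetric qubit channel, this definition of $g$ agrees with Lemma 6, as checked in Appendix B.

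**Lemma 9.** *The functions $g_W$, $d_{W,V}$ and $\|e_2\|^2$ are even in $k$, and the following hold.*

1. *The quantity $J=\operatorname{Tr}(\delta\otimes\delta')\ln\omega_+$ satisfies*
$$J=\int_0^1d_{W,V}\|e_2\|^2\,dk=\int_0^1\frac{g_V\,d_{W,V}}{1-k^2g_V\,d_{W,V}}\,dk.$$
2. $g_W\le d_{W,V}\le\hat d_W\le t^2$.
3. *There is a $t$-regular heralded mixture $A$ of symmetric qubit channels $V_j$, with weights $\pi_j$, such that $\hat d_W=g_A=\sum_j\pi_jg_{V_j}$.*

The proof is in Appendix B. By Lemma 6 and part 3, $\hat\ell_W=-\ln(1-k^2\hat d_W)$ is a profile.

By (4), the value of $J$ for the channel $(cx,z)$ is $c\frac{d}{dc}I(W\boxplus(cx,z))$. Integrating part 1 over $c\in(0,1)$ and using part 2 gives
$$\int-\ln(1-k^2g_Wg_V)\,d\nu\le I(W\boxplus V)\le\int\hat\ell_W\boxplus\ell_V\,d\nu.\tag{5}$$

To close the gap in (5), we mix $W$ with the channel $A$ from part 3. Let $A$ have outputs $\sigma_A\pm\delta_A$, and define $W^\epsilon$ by
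$$\sigma^\epsilon=\tfrac12\,\sigma\otimes\sigma_A\otimes\mathbb I,\qquad\delta^\epsilon=\tfrac12\big(\sqrt{1-\epsilon}\,\delta\otimes\sigma_A\otimes X+\sqrt\epsilon\,\sigma\otimes\delta_A\otimes Y\big).$$

**Lemma 10.** *The channel $W^\epsilon$ is $t$-regular and $g_{W^\epsilon}=(1-\epsilon)g_W+\epsilon\hat d_W$. Moreover,*
$$I(W^\epsilon\boxplus V)=I(W\boxplus V)+\frac\epsilon2\int_0^1(\hat d_W-d_{W,V})\|e_2\|^2\,dk+O(\epsilon^{3/2}),$$
*where the implied constant depends only on $t$.*

The proof is in Appendix B. The integral is nonnegative, and it vanishes when $V$ is perfect. Thus, to first order, mixing preserves $I(W)$ and does not decrease $I(W\boxplus V)$.

**Lemma 11.** *Let $W$ be $t$-regular and let $\eta>0$. There is a profile $\ell$ with $|\int\ell\,d\nu-I(W)|\le\eta$ such that every symmetric qubit channel $V$ satisfies*
$$I(W\boxplus V)\le\int\ell\boxplus\ell_V\,d\nu+\eta.$$

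*Proof.* The case $|z|=1$ is trivial, since $V$ is then useless. Fix $T\ge1$, and set $W_0=W$ and $W_{n+1}=(W_n)^\epsilon$. Step $n$ increases $\int_0^1g_{W_n}\,dk\in[0,1]$ by $\epsilon\int_0^1(\hat d_{W_n}-g_{W_n})\,dk$. Hence some $n\le T/\epsilon$ satisfies
$$\int_0^1(\hat d_{W_n}-g_{W_n})\,dk\le1/T.$$
For this $n$, Lemma 10 gives, uniformly in $V$,
$$I(W_n)=I(W)+O(T\sqrt\epsilon),\qquad I(W\boxplus V)\le I(W_n\boxplus V)+O(T\sqrt\epsilon).$$

Take $\ell=\hat\ell_{W_n}$. By (5), $I(W_n\boxplus V)\le\int\ell\boxplus\ell_V\,d\nu$. Applying (5) with $V$ perfect gives, for any $k_0<1$,
$$0\le\int\ell\,d\nu-I(W_n)\le\frac1{2(1-k_0^2)T}+\int_{k_0}^1u\,d\nu.$$
Choose $k_0$ close to $1$, then $T$ large, and then $\epsilon$ small. ∎

### C. Proof of Theorem 4

Both sides of the first inequality are continuous in $W_1$, so we may assume that $W_1$ is $t$-regular for some $t<1$. Let $\ell_1$ be the profile given by Lemma 11.

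Let $W_2$ have components $V_y$ with weights $\pi_y$. By Lemma 6, $\ell_2=\sum_y\pi_y\ell_{V_y}$ is a profile with integral $I_2$. The map
$$\ell\mapsto\ell_1\boxplus\ell=-\ln(1-d_{\ell_1}+d_{\ell_1}e^{-\ell})$$
is concave. Therefore Lemmas 11 and 7 give
$$I(W_1\boxplus W_2)=\sum_y\pi_yI(W_1\boxplus V_y)\le\int\ell_1\boxplus\ell_2\,d\nu+\eta\le\Gamma\Big(\int\ell_1\,d\nu,\,I_2\Big)+\eta .$$
Letting $\eta\to0$ proves the first inequality. The second follows from (2). The equality cases were given in Sec. II-C. ∎

**Remark 12.** The restriction on $W_2$ enters through the operator identity (9) in Appendix B, which fails for a general channel. Lemma 7 has no such restriction.

## IV. Information Combining over Large Fields

### A. Erasure Channels Are Asymptotically Extremal

Let $q$ be a prime power and let $W_1,W_2$ be CQ channels with input alphabet $\mathbb F_q$. Their inputs $U_1,U_2$ are independent and uniform, and their output systems are $B_1,B_2$. Let $\alpha$ be uniform on $\mathbb F_q\setminus\{0\}$, and put $S=U_1+\alpha U_2$.

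The check node channel $W^-$ maps $S$ to $(\alpha,B_1,B_2)$. The bit node channel $W^+$ maps $U_2$ to $(\alpha,S,B_1,B_2)$. By the chain rule, $I(W^-)+I(W^+)=I(W_1)+I(W_2)$.

**Theorem 13.** *Let $\iota_j=I(W_j)/\ln q$ and $\eta_q=(13+\ln\ln q)/\ln q$. For any two CQ channels over $\mathbb F_q$,*
$$\frac{I(W^-)}{\ln q}\le\iota_1\iota_2+\eta_q\min\{\iota_1+\iota_2,\;2-\iota_1-\iota_2\}.$$

Two erasure channels have $I(W^-)/\ln q=\iota_1\iota_2$, so the main term cannot be improved.

The proof uses three lemmas, which are proved in Appendix C. Let $\rho=\sum_ir_i|v_i\rangle\langle v_i|$ and $\tau=\sum_js_j|w_j\rangle\langle w_j|$ be positive definite, with $\operatorname{Tr}\rho=1$. Define
$$\Phi(\rho,\tau)=\operatorname{Tr}\rho\,[\ln(\rho+\tau)-\ln\rho].$$
Following Nussbaum and Szkoła [22], let $\Lambda$ take the value $s_j/r_i$ with probability $r_i|\langle v_i|w_j\rangle|^2$. Then $\mathbb E\Lambda=\operatorname{Tr}\tau$. Let $\gamma(x)=(1+x)\ln(1+x)-x\ln x$.

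**Lemma 14.** $\mathbb E\ln(1+\Lambda/e)\le\Phi(\rho,\tau)\le\mathbb E\gamma(\Lambda)$.

**Lemma 15.** *Let $m=q-1$ and $L=\ln q\ge26$. For $a,b\ge0$, put $x=\ln(1+a)$ and $y=\ln(1+b)$. Then*
$$L\,\gamma(e^2ab/m)\le xy+(12+\ln L)(x+y)+\frac{xb+ya}m.$$

**Lemma 16** (duality, see [23])**.** *There are CQ channels $W_j^\perp$ with $I(W_j^\perp)=\ln q-I(W_j)$ whose bit node channel has Holevo information $\ln q-I(W^-)$.*

*Proof of Theorem 13.* Write $L=\ln q$, $m=q-1$, $H_j=L-I(W_j)$ and $H^+=L-I(W^+)$. We first show that
$$H^+\le H_1H_2/L+\eta_q(H_1+H_2).\tag{6}$$
If $L<26$, then $\eta_q\ge1/2$, and (6) follows from $H^+\le\min\{H_1,H_2\}$. Assume now that $L\ge26$. By continuity, we may take all outputs to have full rank.

Define
$$\rho_j=\bigoplus_{v\in\mathbb F_q}\frac{W_j(v)}q,\qquad \tau_j=\bigoplus_{v\in\mathbb F_q}\ \sum_{v'\ne v}\frac{W_j(v')}q.$$
Then $H_j=\Phi(\rho_j,\tau_j)$ and $\operatorname{Tr}\tau_j=m$. For $\boldsymbol v\in\mathbb F_q^2$, let $R_{\boldsymbol v}=W_1(v_1)\otimes W_2(v_2)/q^2$. We have
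$$H^+=\mathbb E_\alpha\sum_{\boldsymbol v}\operatorname{Tr}R_{\boldsymbol v}\Big[\ln\sum_{\boldsymbol v':\,v_1'+\alpha v_2'=v_1+\alpha v_2}R_{\boldsymbol v'}-\ln R_{\boldsymbol v}\Big].$$
A pair $\boldsymbol v'\ne\boldsymbol v$ appears in the inner sum with probability $1/m$ if it differs from $\boldsymbol v$ in both coordinates, and never otherwise. As in the hashing argument of [24], operator concavity of the logarithm gives
$$H^+\le\Phi(\rho_1\otimes\rho_2,\ \tau_1\otimes\tau_2/m).$$

By Lemma 14, $H^+\le\mathbb E\gamma(\Lambda_1\Lambda_2/m)$, where $\Lambda_1$ and $\Lambda_2$ are independent. Apply Lemma 15 with $a=\Lambda_1/e$ and $b=\Lambda_2/e$. Lemma 14 also gives $\mathbb Ex\le H_1$ and $\mathbb Ey\le H_2$, and we have $\mathbb Ea,\mathbb Eb\le m$. Taking expectations proves (6).

The chain rule gives $I(W^-)/L-\iota_1\iota_2=H^+/L-H_1H_2/L^2$. So (6) is the claimed bound with error $\eta_q(2-\iota_1-\iota_2)$. Applying (6) to the channels of Lemma 16 gives the bound with error $\eta_q(\iota_1+\iota_2)$. ∎

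### B. Polar Codes

Consider the polar transform of length $N=2^n$ in which every $2\times2$ kernel has its own nonzero multiplier. If these multipliers are independent and uniform, the synthetic channels are obtained by iterating $W\mapsto W^\pm$ on two copies of the current channel.

**Corollary 17.** *There are absolute constants $q_0$ and $C$ with the following property. Let $q\ge q_0$ be a prime power, let $W$ be a CQ channel over $\mathbb F_q$, and let $\epsilon\in(0,1)$. For every $N=2^n\ge C(\ln q/\epsilon)^{3.81}$, some choice of multipliers and frozen symbols gives a polar code of rate at least $I(W)-\epsilon$ nats. Its block error probability under quantum successive cancellation decoding is at most $1/N$.*

The proof is in Appendix D. For a smaller field, a bounded number of channel uses can be grouped into one symbol of an extension field. Thus the exponent $3.81$ is also achievable on every binary CQ channel.

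## V. Conclusion

We proved the Hirche–Reeb bound for an arbitrary binary CQ channel combined with a heralded mixture of symmetric qubit channels. The two conjectured extremal families appear as the two extreme shapes of a profile. For two arbitrary channels over a large field with a random multiplier, we showed that erasure channels are asymptotically extremal. This gives polar codes whose scaling exponent is bounded independently of the field size and the output dimension.

We have not proved the binary conjecture for two arbitrary channels. By Lemma 7, it would follow from a version of Lemma 11 that replaces both channels by profiles at once.

## References

[1] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[2] I. Sutskover, S. Shamai, and J. Ziv, "Extremes of information combining," *IEEE Trans. Inf. Theory*, 2005.

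[3] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[4] M. M. Wilde and S. Guha, "Polar codes for classical-quantum channels," arXiv:1109.2591.

[5] R. Nasser and J. M. Renes, "Polar codes for arbitrary classical-quantum channels and arbitrary cq-MACs," *IEEE Trans. Inf. Theory*, 2018.

[6] J. M. Renes, "Belief propagation decoding of quantum channels by passing quantum messages," *New J. Phys.*, 2017.

[7] A. Mandal and H. D. Pfister, "Belief propagation with quantum messages for symmetric q-ary pure-state channels," arXiv:2601.21330.

[8] A. Mandal, C. Piveteau, H. D. Pfister, and J. M. Renes, "Efficient capacity-achieving entanglement generation with application to pure-loss Bosonic channels," arXiv:2610.03674.

[9] S. Brandsen, A. Mandal, and H. D. Pfister, "Belief propagation with quantum messages for symmetric classical-quantum channels," *Proc. ITW*, 2022.

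[10] C. Hirche and D. Reeb, "Bounds on information combining with quantum side information," *IEEE Trans. Inf. Theory*, 2018.

[11] C. Hirche, X. Guan, and M. Tomamichel, "Chain rules for Rényi information combining," *Proc. ISIT*, 2023.

[12] E. Şaşoğlu, E. Telatar, and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," *Proc. ITW*, 2009.

[13] V. Guruswami and A. Velingker, "An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets," arXiv:1411.6993.

[14] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, 2014.

[15] H.-P. Wang, T.-C. Lin, A. Vardy, and R. Gabrys, "Sub-4.7 scaling exponent of polar codes," *IEEE Trans. Inf. Theory*, 2023.

[16] I. Duursma, R. Gabrys, V. Guruswami, T.-C. Lin, and H.-P. Wang, "Accelerating polarization via alphabet extension," arXiv:2207.04522.

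[17] H. D. Pfister and R. Urbanke, "Near-optimal finite-length scaling for polar codes over large alphabets," arXiv:1605.01997.

[18] H.-P. Wang and I. Duursma, "Polar codes' simplicity, random codes' durability," *IEEE Trans. Inf. Theory*, 2021.

[19] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

[20] R. L. Hudson, "A quantum-mechanical central limit theorem for anti-commuting observables," *J. Appl. Probab.*, 1973.

[21] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.*, 1999.

[22] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, 2009.

[23] J. M. Renes, "Duality of channels and codes," *IEEE Trans. Inf. Theory*, 2018.

[24] M. Hayashi, "Precise evaluation of leaked information with secure randomness extraction in the presence of quantum attacker," *Commun. Math. Phys.*, 2015.

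[25] M. Tomamichel, *Quantum Information Processing with Finite Resources*. Springer, 2016.

[26] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, 2015.

## Appendix A: The Extremal Problem for Profiles

### Proof of Lemma 7

For a profile $p$ and a real function $r$, define
$$\Theta(p,r)=\ln(1-a_p+a_pe^r)=\ln\Big(1+\frac{(e^p-1)(e^r-1)}{e^u-1}\Big).$$
On profiles, $\Theta$ is symmetric, and direct substitution gives
$$\ell_1\boxplus\ell_2=\ell_1-\Theta(\ell_1,u-\ell_2),\qquad\Theta(u-r,u-p)=\Theta(p,r)+u-p-r.\tag{7}$$
All integrals below are with respect to $\nu$.

Let $p,r$ be profiles with $\int p\le\int r$. Choose $F,x\in[0,1]$ with $\int p=\ln2-\phi(F)$ and $\int r=\phi(x)$. Define the PSC and BSC profiles
$$P=u+\ln(1-k^2F^2),\qquad B=-\ln(1-k^2x^2).$$
Then $\int P=\int p$ and $\int B=\int r$, and $a_P$ is the constant $a=1-F^2$. We claim that
$$\int\Theta(p,r)\ge\int\Theta(P,B)=\phi(x)-\phi(xF).\tag{8}$$
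The equality follows from (1), since $\Theta(P,B)=\ln\frac{1-k^2x^2F^2}{1-k^2x^2}$. If $xF=1$, then $p=P$ and $r=B$, so we assume $xF<1$.

*Step 1.* We show that $\int\Theta(p,r)\ge\int\Theta(P,w)$, where $w=p+r-P$. This step uses only $\int p\ge\int P$ and $\int r\ge\int P$, so it is symmetric in $p$ and $r$.

The sets $\{a_p>a\}$ and $\{a_r>a\}$ are intervals $(0,k_p)$ and $(0,k_r)$, possibly empty. By symmetry, assume $k_p\le k_r$. Expanding the definition of $\Theta$ gives
$$e^{\Theta(p,r)}-e^{\Theta(P,w)}=(a_r-a)(e^{p-P}-1).$$
Put $\lambda=(a_r-a)e^{-\Theta(P,w)}$. On $(0,k_r)$ we have
$$\frac1\lambda=\frac{1-a+ae^p}{a_r-a}+e^p(1-e^{-P}).$$
This is at least $1$. It is also nondecreasing, because $p$ and $P$ are nondecreasing and $a_r$ is nonincreasing. On $[k_r,1)$ we have $\lambda\le0$.

Hence there is a constant $\lambda_0\in[0,1]$ with $\lambda\ge\lambda_0$ on $(0,k_p)$ and $\lambda\le\lambda_0$ on $(k_p,1)$. The function $e^{p-P}-1$ is positive on the first interval and nonpositive on the second. Therefore
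$$\Theta(p,r)-\Theta(P,w)\ge\ln\big(1+\lambda_0(e^{p-P}-1)\big)\ge\lambda_0(p-P),$$
where the last step is concavity of the logarithm. The right side has a nonnegative integral.

*Step 2.* The function $\Theta(P,\cdot)$ is convex, and its derivative at $B$ is $(1-F^2)/(1-k^2x^2F^2)$. Together with Step 1, this gives
$$\int\Theta(p,r)-\int\Theta(P,B)\ge(1-F^2)\,\mathcal E,\qquad\mathcal E=\int\frac{p+r-P-B}{1-k^2x^2F^2}.$$

*Step 3.* Apply Step 2 to the profiles $(u-r,u-p)$. Their reference profiles are $(u-B,u-P)$, so $x$ and $F$ are exchanged and $\mathcal E$ changes sign. By (7), the left side is unchanged. Thus the left side is also at least $-(1-x^2)\mathcal E$. One of these two lower bounds is nonnegative, which proves (8).

Finally, let $I_i=\int\ell_i$. If $I_1+I_2\le\ln2$, use (8) with $(p,r)=(\ell_1,u-\ell_2)$. Otherwise, use it with $(p,r)=(u-\ell_2,\ell_1)$. In both cases, (7) gives $\int\ell_1\boxplus\ell_2\le\Gamma(I_1,I_2)$. ∎

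## Appendix B: Check Node Identities and Mixing

### A. Proof of Lemma 9

Write $M^k=M^k_{\omega_+,\omega_-}$ and $g=g_V$. The antiunitary map $T\mapsto(\mathbb I\otimes Z)T^\dagger(\mathbb I\otimes Z)$ intertwines $M^k$ and $M^{-k}$. It fixes $e_1$ and negates $e_2$. So $d_{W,V}$ and $\|e_2\|^2$ are even. For $g_W$, use $T\mapsto T^\dagger$.

*Part 1.* Let $y=x(X-ikzY)/(1-k^2z^2)$. The Pauli relations give
$$\tfrac{1+k}2\sigma'y+\tfrac{1-k}2y\sigma'=\delta',\qquad\tfrac{1+k}2\delta'y-\tfrac{1-k}2y\delta'=kg\,\sigma',\qquad\operatorname{Tr}\delta'y=g.$$
In particular, $\|\delta'\|^2_{\sigma',\sigma'}=g$, and
$$M^k(\mathbb I\otimes y)=e_2+kg\,e_1=:f.\tag{9}$$
Since $\operatorname{Tr}\delta=0$, we get $\langle e_1,(M^k)^{-1}f\rangle=0$ and $\|f\|^2=g$. With $Q=\|e_1\|^2$, it follows that
$$\|e_1+\beta e_2\|^2=|1-\beta kg|^2Q+|\beta|^2g,\qquad\|e_2\|^2=g(1+k^2gQ).$$
Minimizing over $\beta$ gives $d_{W,V}=Q/(1+k^2gQ)$. So both integrands in part 1 equal $gQ$.

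Let $\xi=\mathbb I\otimes xX$. At $k=0$, (9) reads $M^0\xi=e_2$. Hence
$$M^k\xi=e_2+\tfrac k2(\omega_+\xi-\xi\omega_-).$$
Take the inner product with $(M^k)^{-1}e_1$. We have $\langle e_1,\xi\rangle=0$ and $\langle e_1,(M^k)^{-1}e_2\rangle=-kgQ$. So for $k\ne0$,
$$\langle e_1,(M^k)^{-1}(\omega_+\xi-\xi\omega_-)\rangle=2gQ.$$
Average over $k$ using Lemma 8, and conjugate the term containing $\omega_-$ by $\mathbb I\otimes Z$. This gives
$$2\int_0^1gQ\,dk=\langle e_1,(\ln\omega_+)\xi-\xi\ln\omega_-\rangle=\operatorname{Tr}(\xi e_1+e_1\xi)\ln\omega_+=2J.$$

*Part 2.* Each inequality is an application of Lemma 8, part 1.

- Tracing out the qubit maps $e_1+\beta e_2$ to $\delta$ and $\omega_\pm$ to $\sigma$. Hence $g_W\le d_{W,V}$.
- Measuring $X$ and preparing $\sigma'\pm\delta'$ maps the perfect channel to $V$. Hence $d_{W,V}\le\hat d_W$.
- Measuring $X$ and preparing $\sigma\pm\delta/t$ maps the channel $(t,0)$ to $W$. For $(t,0)$ combined with the perfect channel, all the operators commute and $Q=t^2/(1-k^2t^2)$. Hence $\hat d_W\le\hat d_{(t,0)}=t^2$.

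*Part 3.* Take $V$ perfect. By Lagrange duality in (3),
$$\hat d_W=\max_{T:\,\langle e_2,T\rangle=0}\big\{2\operatorname{Re}\langle e_1,T\rangle-\langle T,M^kT\rangle\big\}.$$
The form $M^k$ is affine in $k$ and positive definite for $k\in[-1,1]$. Diagonalize it relative to $M^0$ on this subspace. We obtain $\hat d_W=\sum_j\mu_j/(1+kz_j)$ with $\mu_j\ge0$ and $|z_j|<1$. Since $\hat d_W$ is even,
$$\hat d_W=\sum_j\frac{\mu_j}{1-k^2z_j^2}.$$

Let $V_j=\big(t\sqrt{1-z_j^2},\,z_j\big)$, which is $t$-regular, and let $\pi_j=\mu_j/(t^2(1-z_j^2))$. By part 2, $\sum_j\pi_j=\hat d_W(1)/t^2\le1$. Give the remaining weight to the channel $(0,0)$ and discard components of weight zero. The resulting mixture $A$ has $g_A=\sum_j\pi_jg_{V_j}=\hat d_W$. ∎

### B. Proof of Lemma 10

Let $K=\sigma^{-1/2}\delta\sigma^{-1/2}$, and define $K_A$ and $K^\epsilon$ in the same way. Since $X$ and $Y$ anticommute,
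$$(K^\epsilon)^2=(1-\epsilon)K^2+\epsilon K_A^2\le t^2,$$
where identity factors are omitted. So $W^\epsilon$ is $t$-regular. The formula for $g_{W^\epsilon}$ follows from $\operatorname{Tr}XY=0$ and $g_A=\hat d_W$.

Use the eigenbasis of $X$ for the new qubit, with phases chosen so that $Y$ has off-diagonal entries $1$. The first output of $W^\epsilon\boxplus V$ is then $\Omega+E_0+E_1$, where
$$\Omega=\tfrac12\begin{pmatrix}\omega_+&0\\0&\omega_-\end{pmatrix}\otimes\sigma_A,\qquad E_1=\tfrac{\sqrt\epsilon}2\begin{pmatrix}0&e_2\\e_2&0\end{pmatrix}\otimes\delta_A,$$
$$E_0=\tfrac{\sqrt{1-\epsilon}-1}2\begin{pmatrix}\delta\otimes\delta'&0\\0&-\delta\otimes\delta'\end{pmatrix}\otimes\sigma_A .$$
The average output does not depend on $\epsilon$, and $I(W^0\boxplus V)=I(W\boxplus V)$. By (4), it suffices to expand $\operatorname{Tr}\Omega\ln\Omega$ in the traceless direction $E=E_0+E_1$.

The first-order term is
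$$\operatorname{Tr}E\ln\Omega=(\sqrt{1-\epsilon}-1)J=-\tfrac\epsilon2J+O(\epsilon^2),$$
where we used $0\le J\le t^2/(1-t^2)$ from Lemma 9.

Regularity gives $\Omega\ge(1-t)\,\sigma^\epsilon\otimes\sigma'$. Therefore
$$\pm E_0\le\frac{\epsilon}{1-t}\,\Omega,\qquad\pm E_1\le\frac{\sqrt\epsilon}{1-t}\,\Omega .$$
By (3), $\|E\|^2_{\Omega,\Omega}$ is decreasing in $\Omega$ and homogeneous of degree $-1$. So it changes by a factor $1+O(\sqrt\epsilon)$ along the segment from $\Omega$ to $\Omega+E$. The block structure makes $E_0$ and $E_1$ orthogonal in this norm. By Lemma 8, part 3, their contributions are $O(\epsilon^2)$ and $O(\epsilon)$. The Taylor remainder after the first-order term is therefore
$$\tfrac12\operatorname{avg}\|E_1\|^2_{\Omega,\Omega}+O(\epsilon^{3/2})=\tfrac\epsilon2\operatorname{avg}\|e_2\otimes\delta_A\|^2_{\omega_+\otimes\sigma_A,\ \omega_-\otimes\sigma_A}+O(\epsilon^{3/2}).$$
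All constants depend only on $t$.

For positive numbers $w,w',s,s'$, direct integration gives
$$\operatorname{avg}\frac1{\frac{1+k}2ws+\frac{1-k}2w's'}=\frac{\ln(ws)-\ln(w's')}{ws-w's'}=\operatorname{avg}\frac1{\big(\frac{1+k}2w+\frac{1-k}2w'\big)\big(\frac{1-k}2s+\frac{1+k}2s'\big)} .$$
Apply this with eigenvalues $w$ of $\omega_+$, $w'$ of $\omega_-$, and $s,s'$ of $\sigma_A$. The averaged norm above becomes
$$\operatorname{avg}\big[\|e_2\|^2g_A(-k)\big]=\int_0^1\hat d_W\|e_2\|^2\,dk.$$
Substituting $J=\int_0^1d_{W,V}\|e_2\|^2\,dk$ in the first-order term completes the proof. ∎

## Appendix C: Estimates over Large Fields

### A. Proof of Lemma 14

*Upper bound.* We use the representation
$$x\ln x=\int_0^\infty\big(e^{-sx}-1+x(1-e^{-s})\big)\frac{ds}{s^2}.$$
Operator monotonicity of the logarithm gives $\Phi(\tau,\rho)\ge0$. The Golden–Thompson inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}e^Ae^B$ then gives
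$$\begin{aligned}\Phi(\rho,\tau)\le\Phi(\rho,\tau)+\Phi(\tau,\rho)&=\int_0^\infty\operatorname{Tr}\big[e^{-s(\rho+\tau)}-e^{-s\rho}-e^{-s\tau}+\mathbb I\big]\frac{ds}{s^2}\\&\le\int_0^\infty\operatorname{Tr}(\mathbb I-e^{-s\rho})(\mathbb I-e^{-s\tau})\frac{ds}{s^2}\\&=\sum_{i,j}|\langle v_i|w_j\rangle|^2\,r_i\,\gamma(s_j/r_i).\end{aligned}$$

*Lower bound.* Let $\Delta_A(T)=AT\rho^{-1}$ and $\psi=\rho^{1/2}$. Then $\psi$ is a unit vector and
$$\Phi(\rho,\tau)=\langle\psi,\ln(\Delta_\rho+\Delta_\tau)\psi\rangle.$$
The spectral distribution of $\Delta_\tau$ in $\psi$ is the law of $\Lambda$. Since $\Delta_\rho\ge0$ fixes $\psi$, it dominates the projection $\Pi$ onto $\psi$.

Let $G(s)=\mathbb E(s+\Lambda)^{-1}\le1/s$. The rank-one resolvent formula gives
$$\langle\psi,(s+\Delta_\tau+\Pi)^{-1}\psi\rangle=\frac{G}{1+G}.$$
Consequently,
$$\begin{aligned}\Phi(\rho,\tau)&\ge\int_0^\infty\Big(\frac1{1+s}-\frac G{1+G}\Big)ds=\int_0^\infty\frac{1-sG}{(1+s)(1+G)}\,ds\\&\ge\mathbb E\int_0^\infty\frac\Lambda{s+\Lambda}\,\frac{s\,ds}{(1+s)^2}=\mathbb E\int_0^\infty\ln(1+c\Lambda)\,\frac{2\,dc}{(1+c)^3}.\end{aligned}$$
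The last step substitutes $c=1/s$ and integrates by parts. Under the probability density $2(1+c)^{-3}$, the mean of $\ln c$ is $-1$. Since $\ln(1+c\Lambda)$ is convex in $\ln c$, Jensen's inequality completes the proof. ∎

### B. Proof of Lemma 15

By symmetry, assume $a\le b$. Write $\gamma_0=\gamma(e^2ab/m)$. The bounds $\gamma(s)\le2\sqrt s$ and $\gamma(s)\le1+\ln(1+s)$ give
$$\gamma_0\le2eb/\sqrt m,\qquad\gamma_0\le3+\ln(1+ab/m).$$

*Case $b\le q^{1/4}$.* Here $b\le(1+b)y\le2q^{1/4}y$. Since $L\ge26$, the first bound gives $\gamma_0\le12y/L$.

*Case $q^{1/4}<b\le m$.* Here $3\le12y/L$. As a function of $x\in[0,L]$, the quantity $\ln(1+(e^x-1)b/m)$ is convex, with endpoint values $0$ and $y$. So $\gamma_0\le(xy+12y)/L$.

*Case $b>m$.* Here $y>L$. Using $a/(1+a)\le x$ and $\ln(1+s)\le\ln L+s/L$, we get
$$\ln\Big(1+\frac{ab}m\Big)\le x+\ln\Big(1+\frac{xb}m\Big)\le x+\ln L+\frac{xb}{mL}.$$
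So $L\gamma_0\le xy+(3+\ln L)y+xb/m$. ∎

### C. Proof of Lemma 16

Purify $W(v)$ to $|\varphi_v\rangle_{BR}$, and let $\varrho$ be the $CR$ marginal of $q^{-1/2}\sum_v|v\rangle_C|\varphi_v\rangle_{BR}$. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and let $Z_z|v\rangle=\chi(zv)|v\rangle$. Define $W^\perp(z)=Z_z\varrho Z_z^\dagger$.

For a function $f$, copy $f(v)$ coherently into two new registers. The total state remains pure. So the entropy of $(f(U),B)$ equals that of $\varrho$ dephased according to $f$, and the entropy of $B$ equals that of $\varrho$. Thus this dephasing raises the entropy of $\varrho$ by $H(f(U)|B)$.

For $f(v)=v$, the dephasing is the average over all $Z_z$. Hence $I(W^\perp)=H(U|B)=\ln q-I(W)$.

For two channels and $f(v_1,v_2)=v_1+\alpha v_2$, the dephasing is the average over $Z_z\otimes Z_{\alpha z}$. So for each fixed $\alpha$, $H(U_1+\alpha U_2|B_1B_2)$ is the Holevo information of $z\mapsto W_1^\perp(z)\otimes W_2^\perp(\alpha z)$. By covariance, this channel is equivalent to the bit node channel of the dual pair with multiplier $-1/\alpha$. Averaging over $\alpha$ proves the claim. ∎

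## Appendix D: Speed of Polarization

### Proof of Corollary 17

Let $h_n=1-I(W_n)/\ln q$, where $W_n$ is a uniformly random synthetic channel at level $n$. By Theorem 13, a value $h$ moves to $h\pm\Delta$ with equal probability, where
$$\Delta\ge(1-4\eta_q)h(1-h),\qquad h-\Delta\le(h+2\eta_q)h.\tag{10}$$

*Contraction.* As in [14], let $f(h)=(h(1-h))^{2/3}$. For $\Delta=ch(1-h)$,
$$\frac{f(h-\Delta)+f(h+\Delta)}{f(h)}=[(1-c+ch)(1+ch)]^{2/3}+[(1+c-ch)(1-ch)]^{2/3}.\tag{11}$$
We check that the value $s$ of the right side at $c=1$ is at most $5/3$.

Put $y=h(1-h)$ and $p=(2y+y^2)^{2/3}<1$. Then $s^3-3ps=4-12y+2y^2$, and the left side is increasing in $s$ for $s\ge1$. So it suffices to show that
$$5p\le\tfrac{17}{27}+12y-2y^2\quad\text{for }y\in[0,\tfrac14].$$
The AM–GM inequality gives $3p\le2(2y+y^2)/v+v^2$ for every $v>0$. Take $v=\frac12,\frac23,\frac45$ on the intervals $[0,0.09]$, $[0.09,0.2]$, $[0.2,0.25]$, respectively. The required inequalities become
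$$\tfrac{26}3y^2+\tfrac43y-\tfrac{23}{108}\le0,\qquad7y^2-2y+\tfrac19\le0,\qquad\tfrac{37}6y^2-\tfrac{11}3y+\tfrac{59}{135}\le0.$$
Each quadratic is convex and is negative at both endpoints of its interval.

Let $\lambda=2^{-1/3.805}>5/6$. The right side of (11) is continuous in $(c,h)\in[0,1]^2$, and $f$ is concave. So (10) gives $\mathbb Ef(h_n)\le\lambda^n$ for all sufficiently large $q$.

*Small entropies.* Let $b=10^{-5}$ and $\theta=\frac12 4^{-1/b}$, and take $q$ large enough that $2\eta_q\le\theta$. Consider the concave function $\zeta(h)=h^b(1-h)$.

- If $h_n\le\theta$, then (10) bounds the conditional mean of $\zeta(h_{n+1})$ by $\frac12(\frac14+2^b)h_n^b\le\lambda\zeta(h_n)$.
- If $h_n>\theta$, concavity bounds it by $\zeta(h_n)\le f(h_n)/\theta$.

Thus $\mathbb E\zeta(h_{n+1})\le\lambda\,\mathbb E\zeta(h_n)+\lambda^n/\theta$, and so $\mathbb E\zeta(h_n)=O((n+1)\lambda^n)$.

*The code.* Let the information set $\mathcal A$ consist of the indices with $h\le\kappa$, where $\kappa=1/(4N^2\ln q)$. Since $\mathbb Eh_n=h_0$,
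$$\frac{|\mathcal A|}N\ge\mathbb E\big[(1-h_n)\mathbf 1_{h_n\le\kappa}\big]\ge1-h_0-\kappa^{-b}\,\mathbb E\zeta(h_n).$$
The gap to $I(W)$ is therefore $O\big((\ln q)^{1+b}N^{3b-1/3.805}\big)$. This is at most $\epsilon$ when $N\ge C(\ln q/\epsilon)^{3.81}$ and $C$ is a large enough absolute constant.

The optimal guessing probability for a CQ state is $e^{-H_{\min}(U|B)}$, and $H_{\min}(U|B)\le H(U|B)$ [25]. So each channel in $\mathcal A$ has error probability at most $\kappa\ln q$. Dilate the optimal measurements to projective ones using separate ancillas. Gao's union bound [26] states that a sequence of projective tests fails with probability at most four times the sum of their individual failure probabilities on the initial state.

The block error probability, averaged over the multipliers and uniform frozen symbols, is thus at most $4N\kappa\ln q=1/N$. Some fixed choice does at least as well. ∎
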